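\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The minimax regret of action-state entropy-regularized reward maximization: fast learning without resets needs both entropies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent acts for $T$ steps, without resets, in an unknown Markov decision process with diameter $D$ and $n$ possible transitions. It maximizes average reward plus $\alpha$ times action entropy plus $\beta$ times state entropy. We show that for all $\alpha,\beta\in[0,1]$ the minimax regret is, up to logarithmic factors,
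\[
\min\Big\{\sqrt{DnT},\ \frac{D^2n}{\alpha}+\frac{Dn}{\beta}+(\beta D^2n^2T)^{1/3}\Big\},
\]
for horizons ranging from $Dn$ to exponential in $D$. Either entropy alone therefore leaves the classical rate $T^{1/2}$ unchanged, while every fixed mixture of the two lowers it to $T^{1/3}$. The logarithmic regret that regularization gives in episodic problems is impossible for any weights. The upper bound rests on a stability estimate for the optimal state-action distribution and on a model-free rule that realizes a nearly stationary distribution along one trajectory with few interventions.
\end{abstract}

\section{Introduction}

Entropy is added to the reward of a reinforcement learning agent in two main ways. Action entropy keeps the policy random \cite{neu,sac}. State entropy spreads the agent over its environment \cite{hazan}. The two are also used together \cite{peters,adamczyk}. Grytskyy, Ram\'irez-Ruiz and Moreno-Bote \cite{source} characterized the optimal behavior for an arbitrary mixture in the average-reward setting, when the transition probabilities are known. They asked how the weights affect exploration and robustness, and conjectured that efficient exploration and learning depend on a balance between the two entropies.

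What is known about episodic problems gives no reason to expect this. When the agent is regularly reset, action regularization by itself improves the sample complexity from $\varepsilon^{-2}$ to $\varepsilon^{-1}$ \cite{tiapkin} and the regret from $\sqrt T$ to $\log T$ \cite{zhao}; see also \cite{liu}. Much less is known without resets. For the unregularized problem the minimax regret has order $\sqrt T$ \cite{joa,fruit,zhangji,zamir}. The closest work to ours is that of Cheung \cite{cheung}, who studied concave functions of the visit frequencies of a single trajectory. For entropy his algorithm needs order $\varepsilon^{-3}$ steps (see the comparison in \cite{tiapkin}), which corresponds to regret $T^{2/3}$. We know of no guarantee below $\sqrt T$, with polynomial dependence on the diameter, for any entropy objective in general communicating processes.

Here we determine the minimax regret for the whole family of mixtures, and the answer proves a precise form of the conjecture. Pure action entropy and pure state entropy both have regret exponent $1/2$. Every proper mixture has exponent $1/3$. The reason is that the agent faces two kinds of near ties. Two actions can lead to almost the same states, and only action entropy makes it unnecessary to tell them apart. Two distant regions can give almost the same reward, and only state entropy makes it unnecessary to tell those apart. When both kinds are smoothed, what remains is the cost of correcting slow random fluctuations of the visit frequencies. This cost is $T^{1/3}$, even if the model is known.

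We first state the result and recall the dual solution. We next bound the sensitivity of the optimum to errors in the model, and show how to realize a target distribution along one trajectory. These two results are combined into a learning algorithm. Three solvable examples then give the matching lower bound, and we end with the limit cases.

\section{Results}

\subsection{Learning problem with a mixture of entropies}

Consider a Markov decision process (MDP) with $S$ states, $m$ state-action pairs, rewards $r(s,a)\in[0,1]$ and transition kernel $P(s'|s,a)$. The available actions may depend on the state. Each pair has at most $\Gamma$ possible successors, and we say that the MDP has \emph{size} at most $n$ if $m\Gamma\le n$. One can always take $\Gamma=S$. The MDP has \emph{diameter} at most $D\geq1$ if every state can be reached from every other one in at most $D$ steps on average, under a suitable policy. No mixing assumption is made.

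For a distribution $p$ over pairs, let $d_p(s)=\sum_ap(s,a)$ and $\pi_p(a|s)=p(s,a)/d_p(s)$. We write $Pv(s,a)=\sum_{s'}P(s'|s,a)v(s')$, regard functions of states also as functions of pairs, and denote sums of products by $\ip{\cdot}{\cdot}$. Thus $p$ is \emph{stationary} for $P$ if $\ip{p}{Pv-v}=0$ for all $v$. The objective of \cite{source} is
\begin{equation}
R(p)=\ip{p}{r-\alpha\log\pi_p-\beta\log d_p},
\qquad
R_{max}=\max_{p\text{ stationary for }P}R(p).
\end{equation}
We take $\alpha,\beta\in[0,1]$, which can always be arranged by rescaling. The function $R$ is concave \cite{source}, and $0\le R\le\bar R$ with $\bar R=1+\log m$.

The agent is given the states, actions and rewards, and the numbers $\alpha,\beta,\Gamma,D,T$. It does not know $P$ or its support. It produces one trajectory $(s_t,a_t)_{t\le T}$ from an arbitrary initial state. If $\hat p_T$ denotes the frequencies of the pairs along this trajectory, the regret is
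\begin{equation}
\Reg=T\big(R_{max}-\E R(\hat p_T)\big).
\end{equation}
This is the criterion of \cite{cheung}, multiplied by $T$; see also \cite{mutti}. For $\alpha=\beta=0$ it is the usual regret. Throughout, $\lesssim$ and $\gtrsim$ hide only absolute constants.

\subsection{The minimax regret}

With the convention $1/0=\infty$, define
\begin{equation}
\Psi=\min\Big\{\sqrt{DnT},\ \frac{D^2n}{\alpha}+\frac{Dn}{\beta}+(\beta D^2n^2T)^{1/3}\Big\}.
\end{equation}

\begin{theorem}\label{th:main}
There is an absolute constant $c$ such that the following holds for all $\alpha,\beta\in[0,1]$ and $T\ge\max\{Dn,3\}$.
\begin{enumerate}
\item[(i)] There is an agent with $\Reg\le c\,\Psi\log^4T$ on every MDP of size at most $n$ and diameter at most $D$.
\item[(ii)] If $n\ge c$ and $D\ge c\log T$, then every agent has $\Reg\ge\Psi/(c\log T)$ on some such MDP.
\end{enumerate}
\end{theorem}

Part (i) is proved in Secs.~\ref{sec:dual}--\ref{sec:alg} and part (ii) in Sec.~\ref{sec:lower}. Since $T\ge Dn$,
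\begin{equation}\label{eq:absorb}
Dn\le\Psi,\qquad(\beta D^2n^2T)^{1/3}\le\Psi.
\end{equation}
For part (i) we may assume $\alpha,\beta>0$. Indeed, replacing zero weights by $1/T$ changes $TR$ by at most $\log m$ and does not increase $\Psi$.

\subsection{Dual solution}\label{sec:dual}

Put $C=\bar RD$. Call a kernel $Q$ \emph{regular} if it has a strictly positive stationary distribution $p_Q$, with state marginal $d_Q$ and policy $\pi_Q$, such that
\begin{equation}\label{eq:kkt}
\alpha\log\pi_Q+\beta\log d_Q=r+QV_Q-V_Q-\rho_Q
\end{equation}
for some number $\rho_Q$ and some $V_Q$ with values in $[0,C]$. This is the critical point equation of \cite{source}, together with a bound on the multipliers. For any distribution $p$, stationary or not, Eq.~(\ref{eq:kkt}) gives
\begin{equation}\label{eq:gap}
\begin{split}
\Lambda_Q(p)&:=\alpha\sum_sd_p(s)\,\KL\big(\pi_p(\cdot|s)\|\pi_Q(\cdot|s)\big)+\beta\,\KL(d_p\|d_Q)\\
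&\phantom{:}=\rho_Q-R(p)-\ip{p}{QV_Q-V_Q}.
\end{split}
\end{equation}
Hence $p_Q$ is the unique optimum for $Q$, its value is $\rho_Q\in[0,\bar R]$, and $\Lambda_Q$ is convex with values in $[0,2C]$. The left-hand side of (\ref{eq:kkt}) is nonpositive, so
\begin{equation}\label{eq:drift}
QV_Q-V_Q\le\bar R.
\end{equation}

\begin{lemma}\label{lem:regular}
Let $\cP=\prod_{s,a}\cP(s,a)$ be a compact convex set of kernels containing a kernel $P$ of diameter at most $D$. Let $(p,Q)$ maximize $R(p)$ over $Q\in\cP$ and $p$ stationary for $Q$. Then $Q$ is regular and $p=p_Q$. In particular, taking $\cP=\{P\}$, the kernel $P$ is regular.
\end{lemma}

To prove this, note first that if $Pv-v\le\rho$ at all pairs, with $\rho\ge0$, then
\begin{equation}\label{eq:span}
\max v-\min v\le\rho D.
\end{equation}
This follows, as in \cite{joa}, by optional stopping along a fastest route from a minimizer of $v$ to a maximizer.

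In the variables $p(s,a)Q(s'|s,a)$ the domain is compact and convex, and stationarity is the linear constraint $\sum_{s,a}p(s,a)(Q(\cdot|s,a)-\mathbf 1_s)=0$. By (\ref{eq:span}) with $\rho=0$, the origin is interior to the convex hull of the vectors $P(\cdot|s,a)-\mathbf 1_s$ within the space of vectors with zero sum. A Lagrange multiplier $V$ therefore exists, and $(p,Q)$ maximizes $R(p)+\ip{p}{QV-V}$ without the constraint. For fixed $Q$, the unique maximizer is the positive distribution with
\[
\pi_p(a|s)\propto e^{A(s,a)/\alpha},\qquad d_p(s)\propto\Big(\sum_ae^{A(s,a)/\alpha}\Big)^{\alpha/\beta},\qquad A=r+QV-V,
\]
as computed in \cite{source}. It satisfies (\ref{eq:kkt}) with $\rho_Q=R(p)$, and hence (\ref{eq:drift}). Since $p>0$, maximality in $Q$ gives $PV\le QV$ at every pair. So $PV-V\le\bar R$, and by (\ref{eq:span}) a shift puts $V$ in $[0,C]$. \qed

\subsection{The optimum is stable when both entropies are present}\label{sec:stable}

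Let $h^2(q,q')=\sum_i(\sqrt{q_i}-\sqrt{q_i'})^2$ be the squared Hellinger distance. It is convex and at most $\KL(q\|q')$. Given a function $b$ on pairs, call two kernels $K,Q$ \emph{$b$-close} if $h^2(K(\cdot|s,a),Q(\cdot|s,a))\le b(s,a)$ at all pairs. Write
\[
\cV_Kv(s,a)=\sum_{s'}K(s'|s,a)\big(v(s')-v(s)\big)^2 .
\]
If $K,Q$ are $b$-close, $v$ takes values in $[0,B]$ and $\tilde v=v-v^2/(4B)$, then at every pair (Appendix~\ref{app:ineq})
\begin{align}
|(Q-K)v|&\le\min\big\{B\sqrt b,\ 2\sqrt{b\,\cV_Kv}+Bb\big\},\label{eq:hel}\\
K\tilde v-\tilde v&\le\Big(1-\frac v{2B}\Big)(Qv-v)-\frac{\cV_Kv}{8B}+9Bb.\label{eq:concave}
\end{align}
Define
\begin{equation}
\phi(\epsilon)=C\epsilon+\min\Big\{\sqrt{C\bar R\epsilon},\ \frac{C^2\epsilon}{\alpha}+\frac{C\bar R\epsilon}{\beta}+(\beta C^2\epsilon^2)^{1/3}\Big\}.
\end{equation}

\begin{theorem}\label{th:stable}
Let $P$ and $Q$ be regular kernels, and let $p$ be stationary for a kernel $K$. Suppose that $P,Q,K$ are pairwise $b$-close, $\ip pb\le\epsilon$ and $\ip{p_P}b\le\epsilon$. Then, for an absolute constant $c_0$,
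\[
\Lambda_P(p)\le3\Lambda_Q(p)+c_0\phi(\epsilon).
\]
\end{theorem}

Taking $K=Q$ and $p=p_Q$, we see that for fixed positive weights a model error $\epsilon$ moves the optimum by order $\epsilon^{2/3}$ in divergence, however slowly the optimal policy mixes. The proof has four steps.

\paragraph{The square-root bound.} By (\ref{eq:drift}) and (\ref{eq:concave}), every kernel $K'$ that is $b$-close to $Q$ satisfies
\begin{equation}\label{eq:var}
\cV_{K'}V_Q\le8C\big(\bar R+\tilde V_Q-K'\tilde V_Q\big)+72C^2b,
\qquad\tilde V_Q=V_Q-\frac{V_Q^2}{4C}.
\end{equation}
If $p'$ is stationary for $K'$ and $\ip{p'}b\le\epsilon$, it follows that $\ip{p'}{\cV_{K'}V_Q}\le8C\bar R+72C^2\epsilon$. Then (\ref{eq:hel}) and Cauchy--Schwarz give
\begin{equation}\label{eq:zeta}
\ip{p'}{|(Q-K')V_Q|}\lesssim\zeta:=\sqrt{C\bar R\epsilon}+C\epsilon.
\end{equation}
The same holds with $P$ in place of $Q$.

Set $w=V_Q-V_P$, $e=(Q-P)V_Q$ and $e'=(Q-K)V_Q-(P-K)V_P$. Subtracting the two equations (\ref{eq:kkt}) yields
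\begin{equation}\label{eq:g}
g:=\alpha\log\frac{\pi_Q}{\pi_P}+\beta\log\frac{d_Q}{d_P}
=Pw-w+e+\rho_P-\rho_Q
=Kw-w+e'+\rho_P-\rho_Q .
\end{equation}
We have $\ip pg=\Lambda_P(p)-\Lambda_Q(p)$ and $\ip{p_P}g=-\Lambda_Q(p_P)\le0$. By stationarity,
\begin{equation}\label{eq:split}
\Lambda_P(p)-\Lambda_Q(p)\le\ip{p-p_P}g=I_1+I_2,
\qquad I_1=\ip p{(P-K)w},\quad I_2=\ip{p-p_P}e.
\end{equation}
Also $I_1+I_2=\ip p{e'}-\ip{p_P}e$, and (\ref{eq:zeta}) bounds both $\ip p{|e'|}$ and $\ip{p_P}{|e|}$ by a multiple of $\zeta$. This proves the theorem with the first entry of the minimum in $\phi$. For the second entry we bound $I_1$ and $I_2$ in terms of $J=\Lambda_P(p)+\Lambda_Q(p)$.

\paragraph{The change in the multipliers.} The function $w$ can be as large as $C$, but it varies little along trajectories. Let a bar denote the average over actions under $\pi_p$, and let $y=\overline{Kw-w}$. Stationarity gives $\ip{d_p}y=0$ and
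\[
\ip p{\cV_Kw}=-2\ip{d_p}{wy}\le2C\ip{d_p}{|y|}.
\]
By (\ref{eq:g}), $y$ is $\bar g-\overline{e'}$ minus its mean, so $\ip{d_p}{|y|}\le2\ip{d_p}{|\bar g|}+2\ip p{|e'|}$. Now
\[
\bar g=\alpha\big[\KL(\pi_p\|\pi_P)-\KL(\pi_p\|\pi_Q)\big]+\beta\Big[\log\frac{d_p}{d_P}-\log\frac{d_p}{d_Q}\Big].
\]
For two distributions, $\ip d{|\log(d/d')|}\le\KL(d\|d')+\|d-d'\|_1$. With Pinsker's inequality this gives $\ip{d_p}{|\bar g|}\le J+2\sqrt{\beta J}$. Applying (\ref{eq:hel}) to $w+C$, we obtain
\begin{equation}\label{eq:I1}
I_1\lesssim\sqrt{C\epsilon\,\big(J+\sqrt{\beta J}+\zeta\big)}.
\end{equation}

\paragraph{The change in the distribution.} Let $\sigma$ be a uniform random sign. Draw a transition $(s,a,s')$ from $p(s,a)K(s'|s,a)$ if $\sigma=1$, and from $p_P(s,a)P(s'|s,a)$ otherwise. Define
\[
u=\frac{d_p-d_P}{d_p+d_P},\qquad\hat u=\E[\sigma\,|\,s,a,s'].
\]
By stationarity, $s$ and $s'$ have the same law, $\E[\sigma|s]=u(s)$ and $\E[\sigma|s']=u(s')$. Thus $u(s)$ and $u(s')$ are both conditional expectations of $\hat u$. Put $\eta=\E(\hat u-u(s))^2$. State entropy controls $u$, and action entropy controls $\eta$:
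\begin{equation}\label{eq:ueta}
\E u(s)^2\le J/\beta,\qquad\eta\le4(J/\alpha+\epsilon).
\end{equation}
The first bound follows from $\E u(s)^2\le h^2(d_p,d_P)$. For the second, let $\mu_s,\mu_s'$ be the two conditional laws of $(a,s')$ given $s$. Direct calculation gives
\[
\eta=2\sum_{s,a,s'}\frac{(d_pd_P)^2(\mu_s-\mu_s')^2}{(d_p+d_P)^2(d_p\mu_s+d_P\mu_s')}
\le4\sum_s\min\{d_p,d_P\}\,h^2(\mu_s,\mu_s'),
\]
where $d_p,d_P$ are evaluated at $s$. It remains to use $h^2(\mu_s,\mu_s')\le h^2(\pi_p,\pi_P)+\sum_a\sqrt{\pi_p\pi_P}\,b$.

The conditional law $K'$ of $s'$ given $(s,a)$ is a convex combination of $K$ and $P$ at each pair. It is therefore $b$-close to $P$ and to $Q$. Let $Z=\E[u(s)^2\,\cV_{K'}V_Q(s,a)]$ and $\nabla=\tilde V_Q(s)-\tilde V_Q(s')$, so that $\E[u(s)^2\nabla^2]\le Z$. Since $|u|\le1$ and $\E b\le\epsilon$, Eq.~(\ref{eq:var}) gives
\[
Z\le8C\bar R\,\E u(s)^2+8C\,\E[u(s)^2\nabla]+72C^2\epsilon.
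\]
Conditioning once on $s$ and once on $s'$, and using that they have the same law, we find
\[
\E[\hat u^2\nabla]=\E\big[(\hat u-u(s))^2\tilde V_Q(s)\big]-\E\big[(\hat u-u(s'))^2\tilde V_Q(s')\big]\le C\eta.
\]
The identity $u(s)^2=\hat u^2-2u(s)(\hat u-u(s))-(\hat u-u(s))^2$ then shows that $\E[u(s)^2\nabla]\le2C\eta+2\sqrt{\eta Z}$. Solving for $Z$ gives $Z\lesssim C\bar R\,\E u(s)^2+C^2(\eta+\epsilon)$.

Finally, $I_2=2\E[\sigma e]=2\E[u(s)e]+2\E[(\hat u-u(s))e]$. In the first term we use $|e|\le4\sqrt{b\,\cV_{K'}V_Q}+2Cb$, and in the second $|e|\le C\sqrt b$; both follow from (\ref{eq:hel}). With (\ref{eq:ueta}),
\begin{equation}\label{eq:I2}
I_2\lesssim\sqrt{\epsilon Z}+C\epsilon+C\sqrt{\epsilon\eta}
\lesssim\sqrt{\epsilon J\Big(\frac{C^2}\alpha+\frac{C\bar R}\beta\Big)}+C\epsilon.
\end{equation}

\paragraph{Conclusion.} Write $\tau=(\beta C^2\epsilon^2)^{1/3}$. The right-hand side of (\ref{eq:I1}) is at most
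\[
\sqrt{C\epsilon J}+J^{1/4}\tau^{3/4}+(C\bar R\epsilon/\beta)^{1/4}\tau^{3/4}+C\epsilon.
\]
By Young's inequality, (\ref{eq:split}) and (\ref{eq:I2}) now imply
\[
\Lambda_P(p)-\Lambda_Q(p)\le\tfrac12J+O\big(C\epsilon+C^2\epsilon/\alpha+C\bar R\epsilon/\beta+\tau\big).
\]
Rearranging proves the theorem. \qed

\subsection{Realizing a distribution along one trajectory}\label{sec:realize}

Knowing a good distribution $p$ is not enough, because the policy $\pi_p$ may take far longer than $T$ to mix. The agent must sometimes interrupt it and travel elsewhere. The following rule decides when to do so without using the kernel.

Fix $p>0$, a length $L\le T$ and a tolerance $\theta\in(0,1/2]$. Give each state the quota $x(s)=Ld_p(s)$. The procedure consists of \emph{runs} separated by travel, and in this subsection $N(s)$ counts the steps taken from $s$ during runs. A state is \emph{full} if $N(s)+1>x(s)$. It is \emph{short} if it is not full and $N(s)<(1-\theta)x(s)$.

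\begin{quote}
\textsc{Realize}$(p,L,\theta)$. Repeat the following round until no state is short. Go through the states in a fixed order. If the state under consideration is short, travel to it, and then run $\pi_p$ until the agent stands at a full state.
\end{quote}

At all times $N\le x$. At termination each state satisfies $x-N<1$ or $x-N\le\theta x$.

\begin{theorem}\label{th:realize}
Let $p$ be stationary for a kernel that is $b$-close to the true kernel $P$, and let $\kappa\ge\max\{L\ip pb,\,S\log T\}$. With probability at least $1-T^{-3}$, the procedure starts $O\big((\kappa/\theta)\log(\kappa/\theta)\big)$ runs.
\end{theorem}

Let $\Pi$ be the transition matrix on states induced by $P$ and $\pi_p$. For $v\in[0,1]^S$ put $\cE(v)=L\ip p{\cV_Pv}$. By (\ref{eq:hel}), the quotas are almost stationary:
\begin{equation}\label{eq:almost}
|\ip x{v-\Pi v}|\le2\sqrt{\kappa\,\cE(v)}+\kappa.
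\end{equation}
Let $\xi(v)$ be the sum of $v(s_{t+1})-\Pi v(s_t)$ over the run steps taken so far. This is a martingale with increments bounded by $1$. Its total conditional variance is at most $\cE(v)$, because $N\le x$. Freedman's inequality \cite{freedman} states that $|\xi(v)|$ then stays below $\sqrt{2z\,\cE(v)}+z$ with probability at least $1-2e^{-z}$. Take a union bound over the grid $\{0,1/T,\dots,1\}^S$. Rounding to this grid changes $\xi$ and $\cE$ by $O(1)$. Hence, with probability at least $1-T^{-3}$,
\begin{equation}\label{eq:noise}
|\xi(v)|\lesssim\sqrt{\kappa\,\cE(v)}+\kappa\qquad\text{for all }v\in[0,1]^S\text{ and all times.}
\end{equation}

The rest of the argument is deterministic. Let $U$ be the set of short states after $k\geq1$ rounds. Each of them has launched $k$ runs. Set $f=k\mathbf 1_U/(\theta x)$. By Brouwer's theorem there is $w\in[0,1]^S$ with
\[
w=0\ \text{ on full states},\qquad w=\min\{1,f+\Pi w\}\ \text{ elsewhere}.
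\]
On states that are not full, $0\le w-\Pi w\le f$. At a state of $U$ we have $x-N>\theta x$, and either $w=1$ or $w-\Pi w=f$. On full states $x-N<1$. Therefore
\[
\ip{x-N}{w-\Pi w}+k\sum_{s\in U}w(s)\ge k|U|-S.
\]
Every run ended at a state that is still full, where $w=0$. Telescoping along the runs gives
\[
\ip N{w-\Pi w}\ge k\sum_{s\in U}w(s)+\xi(w).
\]
Adding these two inequalities and using (\ref{eq:almost}) and (\ref{eq:noise}), we get
\begin{equation}\label{eq:kU}
k|U|\lesssim\sqrt{\kappa\,\cE(w)}+\kappa.
\end{equation}
To bound $\cE(w)$, expand the square and apply (\ref{eq:almost}) to $w^2$, noting that $\cE(w^2)\le4\cE(w)$:
\[
\cE(w)=2\ip x{w(w-\Pi w)}-\ip x{w^2-\Pi w^2}\le\frac{2k|U|}\theta+4\sqrt{\kappa\,\cE(w)}+\kappa.
\]
So $\cE(w)\lesssim k|U|/\theta+\kappa$, and (\ref{eq:kU}) yields $|U|\lesssim\kappa/(k\theta)$. The first round has at most $S$ runs, and round $k+1$ has at most $|U|$. The procedure thus stops after $O(\kappa/\theta)$ rounds, and summing over $k$ proves the theorem. \qed

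\subsection{Learning algorithm}\label{sec:alg}

Now let $N(s,a)$ count all uses of a pair so far, and let $\hat P_k(\cdot|s,a)$ be the empirical law of its first $k$ successors. With $\iota=8\log T$, define the confidence set $\cP=\prod\cP(s,a)$ by
\[
\cP(s,a)=\big\{q:\ h^2(q,\hat P_k(\cdot|s,a))\le\Gamma\iota/k\ \text{ for }1\le k\le N(s,a)\big\}.
\]
It is compact and convex, and shrinks with time. Any two of its kernels are $b$-close for $b=\min\{2,4\Gamma\iota/N\}$. The method of types \cite{cover} states that the empirical law $\hat q_k$ of $k$ samples from a law $q$ with at most $A$ atoms satisfies
\begin{equation}\label{eq:types}
\Pr\big[k\,\KL(\hat q_k\|q)>z\big]\le(k+1)^Ae^{-z}.
\end{equation}
Hence $P\in\cP$ at all times, with probability at least $1-T^{-3}$.

Travel uses the optimistic shortest-path rule of Appendix~\ref{app:travel}. The expected number of travel steps taken while $P\in\cP$ is
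\begin{equation}\label{eq:travel}
\lesssim D\big(\E[\text{number of trips}]+n\log^2T\big).
\end{equation}

The algorithm follows the pattern of phased elimination with an optimal design \cite{kw,bandit}. Set $\theta=\min\{1/2,(Dn/(\beta T))^{1/3}\}$ and let $\cC_0$ be the set of all distributions over pairs. At the start of phase $j=1,2,\dots$, let $\cP_j$ and $b_j$ be the current values of $\cP$ and $b$, and let $t_j$ be the remaining time.
\begin{enumerate}
\item Put $L_j=\min\{2^{j+1}n,\,t_j/2\}$. If $L_j<4n$, act arbitrarily until the end.
\item Compute $\epsilon_j=\max_{p\in\cC_{j-1}}\ip p{b_j}$, and a kernel $Q_j$ as in Lemma~\ref{lem:regular} for the set $\cP_j$.
\item Let $\cC_j$ consist of those $p\in\cC_{j-1}$ that are stationary for some kernel in $\cP_j$ and satisfy $\Lambda_{Q_j}(p)\le c_0\phi(\epsilon_j)$.
\item Let $p_j$ maximize $\sum_{s,a}\log p(s,a)$ over $\cC_j$, and call \textsc{Realize}$(p_j,L_j,\theta)$.
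\end{enumerate}
The sets $\cC_j$ are compact and convex. If a step is undefined, which can happen only when $P\notin\cP$, the agent acts arbitrarily from then on. A completed phase lasts at least $L_j/2-S\ge L_j/4$ steps, so there are $O(\log T)$ phases. Also $L_{j+1}\le2L_j$.

\paragraph{All remaining distributions are good.} Suppose $P\in\cP$ throughout. We claim that $\cC_j$ contains $p_Q$ for every regular $Q\in\cP_j$. By induction, both $p_Q$ and $p_{Q_j}$ lie in $\cC_{j-1}$. Theorem~\ref{th:stable} then gives $\Lambda_{Q_j}(p_Q)\le c_0\phi(\epsilon_j)$, which proves the claim. In particular $p_P\in\cC_j$, and so $p_j>0$. A second application of the theorem gives
\begin{equation}\label{eq:good}
\Lambda_P(p_j)\le4c_0\phi(\epsilon_j).
\end{equation}

\paragraph{The uncertainty decreases.} Optimality of $p_j$ implies $\sum_{s,a}p/p_j\le m$ for all $p\in\cC_j$. A completed phase draws at least $\lfloor L_jd_{p_j}(s)/2\rfloor$ actions from $\pi_{p_j}(\cdot|s)$. By a Chernoff bound, with probability $1-O(T^{-2})$ every pair for which $L_jp_j(s,a)$ exceeds a large multiple of $\iota$ is used at least $L_jp_j(s,a)/8$ times. For the other pairs we use $b\le2$. In both cases $b_{j+1}\lesssim\Gamma\iota/(L_jp_j)$, and thus $\epsilon_{j+1}\lesssim n\iota/L_j$. Since also $L_1\epsilon_1\le8n$,
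\begin{equation}\label{eq:eps}
L_j\epsilon_j\lesssim n\iota\qquad\text{for all }j.
\end{equation}
Theorem~\ref{th:realize} therefore applies in each phase with $\kappa=O(n\iota)$. Moreover, $L\phi(n\iota/L)$ increases with $L$. By (\ref{eq:absorb}), (\ref{eq:good}) and (\ref{eq:eps}), outside an event of probability $O(1/T)$,
\begin{equation}\label{eq:two}
\text{number of runs}\lesssim\frac n\theta\log^3T,
\qquad\sum_jL_j\Lambda_P(p_j)\lesssim\Psi\log^4T.
\end{equation}
These two quantities never exceed $T$ and $O(CT\log T)$, so the bounds also hold in expectation. Let $T_0$ be the number of steps outside runs. Since $Dn/\theta\lesssim\Psi$, Eq.~(\ref{eq:travel}) gives $\E T_0\lesssim\Psi\log^3T$.

\paragraph{Adding up the regret.} Let $N_j$ be the counts during the runs of phase $j$, with total $|N_j|$. Concavity and nonnegativity of $R$, together with (\ref{eq:gap}), give
\begin{equation}\label{eq:sum}
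T\big(R_{max}-R(\hat p_T)\big)\le\bar RT_0+\sum_j\ip{N_j}{PV_P-V_P}+\sum_j|N_j|\,\Lambda_P\big(N_j/|N_j|\big).
\end{equation}
The middle sum telescopes in expectation along each run, and contributes at most $C$ per run. So the first two terms have expectation $O(\Psi\log^4T)$. In the last term, write $x=L_jd_{p_j}$ and treat the two parts of $\Lambda_P$ separately.

The action part for phase $j$ equals
\[
\alpha\sum_{s,a}N_j(s,a)\log\frac{N_j(s,a)}{N_j(s)\pi_{p_j}(a|s)}+\alpha\sum_{s,a}N_j(s,a)\log\frac{\pi_{p_j}(a|s)}{\pi_P(a|s)}.
\]
The first sum has expectation $O(m\log T)$, by (\ref{eq:types}) and a union bound over the values of $N_j(s)$. Since $N_j(s)\le x(s)$, the second has conditional expectation at most $\sum_sx(s)\KL(\pi_{p_j}\|\pi_P)$. The action part thus contributes at most $L_j\Lambda_P(p_j)+O(n\log T)$.

For the state part put $\ell(y,z)=y\log(y/z)-y+z$ and $z=L_jd_P$. This part is at most $\beta\sum_s\ell(N_j(s),z(s))$. We have $\ell(y,z)\ge(\sqrt y-\sqrt z)^2$ always, $\ell(y,z)\le2(\sqrt y-\sqrt z)^2$ for $y\le z$, and $\ell$ increases in $y$ for $y\ge z$. Hence
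\[
\ell(y,z)\le4\ell(x,z)+4(\sqrt x-\sqrt y)^2\qquad\text{for }y\le x.
\]
The first term contributes at most $4L_j\Lambda_P(p_j)$. In a completed phase the second contributes at most $4\beta(\theta^2L_j+S)\lesssim\Psi$. If the horizon cuts off the last phase, it contributes at most $4L_j$. But then $L_j\le T_0$, because that phase had $2L_j$ steps available and spent at most $L_j$ in runs.

Substituting into (\ref{eq:sum}) and using (\ref{eq:two}) gives $\Reg\lesssim\Psi\log^4T$. This proves Theorem~\ref{th:main}(i). \qed

\subsection{Solvable hard examples}\label{sec:lower}

Each of the three terms in $\Psi$ is forced by a simple example. Put $\delta=8/D$ and $k=\lfloor n/32\rfloor$. By taking $c$ large, we may assume that $k$ exceeds any given constant and that $1/\delta\ge64\log T$. Also $\delta T\ge256k$.

Let $\pi^0(a|s)$ and $d^0(s)$ be positive weights with $\sum_a\pi^0(a|s)\le1+1/T$ and $\sum_sd^0(s)\le1+1/T$, and let $\bar d^0$ be the normalization of $d^0$. For a number $\rho\le R_{max}$ and a function $V$ of oscillation $O(1/\delta)$, define the gap
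\[
\gamma=\rho-r+\alpha\log\pi^0+\beta\log d^0-(PV-V).
\]
Writing each entropy as a cross-entropy minus a divergence, and telescoping $V$, we get
\begin{equation}\label{eq:lower}
\Reg\ge\E\sum_{t\le T}\gamma(s_t,a_t)+\beta T\,\E\,\KL(d_{\hat p_T}\|\bar d^0)-O(1/\delta).
\end{equation}

We also use the standard bandit argument \cite{auer,joa} in the following form, proved in Appendix~\ref{app:search}.

\begin{lemma}\label{lem:search}
Consider $k\ge8$ disjoint groups of pairs and kernels $P_0,\dots,P_k$. Suppose $P_i$ differs from $P_0$ only on group $i$, where $\KL(P_0(\cdot|s,a)\|P_i(\cdot|s,a))\le\chi$. Let $Y_i$ count the uses of group $i$, and let $Y=\sum_iY_i$. If a positive integer $y\le k/(32\chi)$ satisfies $\Pr_0[Y\ge y]\ge1/2$, then $\E_i[Y-Y_i]\ge y/16$ for some $i$.
\end{lemma}

$\bullet$ \emph{Similar actions.} There are three states: a rich state with reward $1$, a poor state with reward $0$, and a center with reward $1/2$. The rich and poor states have one action, which leads to the center with probability $\delta$ and otherwise stays. The center has $k$ actions, each leading to the rich state with probability $(1-\Delta)/2$ and otherwise to the poor one. Here
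\[
\Delta=\max\big\{8\alpha\delta\log T,\ \sqrt{k/(\delta T)}\big\}\le1/8.
\]
This defines $P_0$. In $P_i$, action $i$ leads to the rich state with probability $1/2$. The size is $2(k+2)\le n$ and the diameter is at most $2/\delta+2\le D$.

Under $P_i$, let $d^0$ and $\rho$ be the stationary distribution and the value of always choosing $i$. Let $\pi^0=T^{-2}$ on the other actions of the center, and $\pi^0=1$ elsewhere. Take $V=0$ at the center and $V=(r-\beta\log d^0-\rho)/\delta$ at the other two states. These two values differ by $1/\delta$. Then $\gamma=0$ on the pairs used by this policy, and $\gamma=\Delta/(2\delta)-2\alpha\log T\ge\Delta/(4\delta)$ on the others. The number of visits to the center dominates a binomial variable with parameters $\lfloor T/2\rfloor$ and $\delta$. Lemma~\ref{lem:search} thus applies with $\chi=\Delta^2$ and $y=\lfloor k/(32\Delta^2)\rfloor\le\delta T/32$. For some $i$,
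\begin{equation}\label{eq:lb1}
\Reg\gtrsim\frac k{\delta\Delta}\gtrsim\min\Big\{\sqrt{DnT},\ \frac{D^2n}{\alpha\log T}\Big\}\gtrsim Dn.
\end{equation}

$\bullet$ \emph{Similar regions.} There are $k$ rooms and a hub. Each room has a rich state with reward $1$ and a poor state with reward $0$. Under the action \texttt{stay}, rich changes to poor with probability $\delta(1+\Delta)$, and poor changes to rich with probability $\delta(1-\Delta)$. Each rich state also has an action \texttt{exit}, leading to the hub. The hub has reward $0$ and one action leading to each poor state. In $P_i$, both rates in room $i$ are changed to $\delta$. Put
\[
\Delta=\max\big\{8\beta\log T,\ \sqrt{k/(\delta T)}\big\},
\]
and suppose that $\Delta\le1/2$. The size is $8k\le n$ and the diameter is at most $4/\delta+2\le D$.

Under $P_i$, staying in room $i$ has value $\rho=1/2+\beta\log2$. Let $d^0=1/2$ on the states of that room and $d^0=T^{-2}$ elsewhere. Let $\pi^0=1$ on \texttt{stay} and $\pi^0=T^{-2}$ on all other actions. Take $V=1/(2\delta)$ on rich states, $V=0$ on poor states and $V=1/(4\delta)$ at the hub. For \texttt{stay}, the gap is $0$ in room $i$ and at least $\Delta/2-2\beta\log T\ge\Delta/4$ in the other rooms. For all other actions it is at least
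\begin{equation}\label{eq:exit}
\frac1{4\delta}-\frac12-4\log T\ge\frac1{8\delta}.
\end{equation}
Let group $j$ consist of the pairs in room $j$ and the hub action leading there, so that $Y=T$. Lemma~\ref{lem:search} applies with $\chi=2\delta\Delta^2$ and $y=\lfloor k/(32\chi)\rfloor\le T$. For some $i$,
\begin{equation}\label{eq:lb2}
\Reg\gtrsim\frac k{\delta\Delta}\gtrsim\min\Big\{\sqrt{DnT},\ \frac{Dn}{\beta\log T}\Big\}.
\end{equation}
If $\Delta>1/2$, the right-hand side is $O(Dn)$, and the first example already gives this bound.

$\bullet$ \emph{Slow fluctuations.} Here the agent may know the kernel. Use the previous construction with $2k$ rooms and $\Delta=0$, and arrange the rooms in $k$ couples. At each \texttt{stay} step, independently of the change between rich and poor, the agent is moved to the other room of its couple with probability
\[
\lambda=(\beta^2\delta^2k/T)^{1/3}\le1/2.
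\]
The size is $32k\le n$. An agent entering a room is still in it on becoming rich with probability at least $1/2$, so the diameter is at most $3/\delta+4\le D$. Suppose that $\beta\delta T\ge8k$, and put $l=\lfloor T/(2k)\rfloor$. Then $\lambda l\ge1$.

The uniform distribution on the $4k$ room states is stationary under \texttt{stay}, with value $\rho=1/2+\beta\log4k$. Take it as $d^0$, with weight $T^{-2}$ at the hub, and keep $\pi^0$ and $V$. The gap is zero for \texttt{stay} and obeys (\ref{eq:exit}) otherwise. Let $X$ be the number of steps other than \texttt{stay}, and let $W=T\|d_{\hat p_T}-\bar d^0\|_1$. By (\ref{eq:lower}) and the inequalities of Pinsker and Jensen,
\begin{equation}\label{eq:XW}
\Reg\ge\frac{\E X}{8\delta}+\frac{\beta(\E W)^2}{2T}-O(1/\delta).
\end{equation}

We claim that $\E[X+\lambda W]\gtrsim k\sqrt{\lambda l}$. Let $\varphi_j$ equal $1$ and $-1$ on the two rooms of couple $j$, and $0$ elsewhere. The sum $M_j$ of $\varphi_j(s_{t+1})-(1-2\lambda)\varphi_j(s_t)$ over \texttt{stay} steps is a martingale. Its increments are bounded by $2$, and have variance $4\lambda(1-\lambda)$ at each of the $U_j$ \texttt{stay} steps taken in couple $j$. Telescoping $\varphi_j$ gives
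\begin{equation}\label{eq:M}
\sum_j|M_j|\le2+X+2\lambda(W+X).
\end{equation}
Let $M_j'$ be $M_j$ stopped after $l$ such steps. Rosenthal's inequality \cite{hall} bounds the fourth moment of a martingale by a constant times the second moment of its total conditional variance plus the sum of the fourth moments of its increments. So $\E M_j'^4\lesssim(\lambda l)^2$. If $\E\min\{U_j,l\}\ge l/2$, then $\E M_j'^2\ge\lambda l$, and
\[
\E|M_j|\ge\E|M_j'|\ge\frac{(\E M_j'^2)^{3/2}}{(\E M_j'^4)^{1/2}}\gtrsim\sqrt{\lambda l}.
\]
If this applies to at least half of the couples, the claim follows from (\ref{eq:M}). Otherwise $\E[W+X]\ge\sum_j\E(l-U_j)^+\ge kl/4$, and the claim follows from $\lambda l\ge1$.

With the claim, (\ref{eq:XW}) becomes
\begin{equation}\label{eq:lb3}
\Reg\gtrsim\min\Big\{\frac{\sqrt{\lambda kT}}\delta,\ \frac{\beta k}\lambda\Big\}\gtrsim(\beta D^2n^2T)^{1/3}.
\end{equation}
If $\beta\delta T<8k$, the right-hand side is $O(Dn)$, and the first example again suffices.

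In all three examples the main term is at least a constant times $k/\delta$, so it absorbs the term $O(1/\delta)$ when $k$ is large. The largest of (\ref{eq:lb1}), (\ref{eq:lb2}) and (\ref{eq:lb3}) is $\gtrsim\Psi/\log T$. This proves Theorem~\ref{th:main}(ii). \qed

\subsection{Limit cases}

For fixed weights, call \emph{regret exponent} the infimum of the $\nu$ for which a guarantee $\Reg\le\mathrm{poly}(D,n)\,T^\nu$ is possible. Theorem~\ref{th:main}, with $D$ of order $\log T$ in the lower bound, determines it in every case.

$\bullet$ $(\alpha\ge0,\beta=0)$. The exponent is $1/2$. The fast rates of episodic action-regularized learning do not carry over to average reward. A random choice of actions does not prevent the optimal policy from committing to one room.

$\bullet$ $(\alpha=0,\beta>0)$. The exponent is again $1/2$. The upper bound improves the exponent $2/3$ of \cite{cheung}, and cannot be improved further.

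$\bullet$ $(\alpha>0,\beta>0)$. The exponent is $1/3$. Because the third example has a known kernel, the leading term of the minimax regret is the same, up to logarithms, whether or not the model is given.

$\bullet$ \emph{Weights that depend on $T$.} The weighted mean inequality gives
\[
\frac{Dn}\beta+(\beta D^2n^2T)^{1/3}\ge(Dn)^{3/4}T^{1/4}.
\]
So $\Psi\ge(Dn)^{3/4}T^{1/4}$ for all weights. For $T\ge D^5n$ this order is attained at $\alpha=1$ and $\beta=(Dn/T)^{1/4}$.

\section{Discussion}

We have found how the difficulty of learning an action-state entropy-regularized objective depends on its two weights. They play different roles, and neither can replace the other. Action entropy limits the cost of uncertainty about nearby actions. State entropy limits the cost of uncertainty about distant regions, but it also obliges the agent to keep its visits in balance. The result is unchanged if the action bonus is paid as $-\alpha\log\pi_t(a_t|s_t)$, with $\pi_t$ the conditional law of the agent's action, as is customary in soft reinforcement learning. Equation~(\ref{eq:lower}) still holds, and in the upper bound the term that compares empirical action frequencies with the policy disappears.

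The result has several limits. Regret is measured in the regularized objective, so it does not say that the unregularized optimum can be learned faster. The lower bound concerns horizons that are at most exponential in the diameter. It is tight in the size $n=m\Gamma$, and we do not claim tightness in $m$ and $\Gamma$ separately; without regularization, $\Gamma$ can be removed from the leading term \cite{zhangji,zamir}. Finally, the agent is told $T$ and a bound on the diameter. Its planning steps are convex programs, which we have assumed to be solved exactly.

\appendix

\section{Elementary inequalities}\label{app:ineq}

The first bound in (\ref{eq:hel}) holds because total variation distance is at most $h$. For the second, subtract the constant $v(s)$ from $v$, write $Q-K=2\sqrt K(\sqrt Q-\sqrt K)+(\sqrt Q-\sqrt K)^2$, and apply Cauchy--Schwarz.

Since $\tilde v$ is quadratic in $v$,
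\[
K\tilde v-\tilde v=\Big(1-\frac v{2B}\Big)(Kv-v)-\frac{\cV_Kv}{4B},
\]
and the factor $1-v/(2B)$ lies in $[1/2,1]$. By (\ref{eq:hel}), $|(K-Q)v|\le\cV_Kv/(8B)+9Bb$. This gives (\ref{eq:concave}).

\section{Travel}\label{app:travel}

We use optimistic shortest paths, as in \cite{ssp,gosprl}. To reach a given state, choose a kernel $Q\in\cP$ and a deterministic stationary policy that minimize the expected hitting times $v$ of that state. If $P\in\cP$, then $0\le v\le D$. Follow this policy, and recompute it whenever some count $N(s,a)$ reaches a power of two. The number of plans made is at most the number of trips plus $O(m\log T)$.

At a travel step $Qv-v=-1$. Since the plan was made, no positive count has doubled. So the squared Hellinger distance between $P$ and $Q$ at the pair in use is at most $b_t=8\Gamma\iota/\max\{1,N(s_t,a_t)\}$. By (\ref{eq:concave}) with $B=D$,
\[
P\tilde v-\tilde v\le-\tfrac12+9Db_t.
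\]
Sum this over the travel steps taken while $P\in\cP$, and take expectations. The left-hand side telescopes to at least $-D$ per plan, and $\sum_tb_t\lesssim n\iota\log T$. This proves (\ref{eq:travel}).

\section{Proof of Lemma~\ref{lem:search}}\label{app:search}

Stop the trajectory when $Y$ reaches $y$, or at time $T$ if that comes first. For the stopped counts, some $i$ has $\E_0Y_i\le y/k$. By Markov's inequality, the event $\{Y=y,\ Y_i\le y/2\}$ has probability at least $1/2-2/k\ge1/4$ under $P_0$. By the chain rule, the divergence between the laws of the stopped trajectory under $P_0$ and $P_i$ is at most $\chi y/k\le1/32$. By Pinsker's inequality, the same event has probability at least $1/8$ under $P_i$. On it $Y-Y_i\ge y/2$, and this difference cannot decrease afterwards. \qed

\end{document}
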